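# Best possible acceptance rates of mixture proposals for truncated Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector truncated to a box may be simulated one coordinate at a time, by rejection from mixtures of univariate truncated Gaussian or exponential densities. The bivariate algorithm of Chopin (2011) uses at most three components. We ask how small the expected number of rejections for one coordinate can be made with $k$ components, in the worst case over covariance matrices and boxes. If the supports of the components are pairwise equal or disjoint, the answer is $\exp\{-\Theta(k)\}$ in dimension two, $\exp\{-\Theta(\sqrt k)\}$ in each fixed dimension $d\ge3$, and $\Theta(k^{-2})$ in unrestricted dimension. For arbitrary supports, the lower bounds become $\exp\{-O(k\log k)\}$, $\exp\{-O(\sqrt k\log k)\}$ and $\Omega((k\log k)^{-2})$. The bivariate rate is attained by an explicit algorithm whose table does not depend on the parameters.

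## 1. Introduction

Let $X\sim N_d(0,\Sigma)$ be conditioned to lie in a box $B=\prod_i[a_i,b_i]$, with $-\infty\le a_i<b_i\le+\infty$. The matrix $\Sigma$ is positive definite and, after rescaling, has unit diagonal. Gibbs samplers for probit and related models draw from such distributions with parameters that change at every step. They therefore need algorithms that are efficient for all inputs.

Given $X_1$, the other coordinates form a truncated Gaussian vector of dimension $d-1$. The basic task is thus to simulate from the marginal density $p$ of $X_1$, which in general is not a truncated Gaussian. For $d=2$, Chopin (2011) dominates $p$ by a mixture of at most three truncated Gaussian or exponential densities. He obtains an acceptance rate of at least $0.22$ in all cases but one, and reports numerical minima close to $1/2$. He also notes that his mixtures do not seem to extend to $d\ge3$.

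This paper determines how far that approach can go when $k$ components are allowed. In dimension two, the rejection rate can be made geometrically small in $k$, uniformly in the parameters. This requires overlapping components: with disjoint ones, as in Chopin's algorithm, the worst-case rate is at least of order $k^{-3}$. From dimension three onwards geometric decay is impossible, and the exponent drops to $\sqrt k$. If a bound must hold in every dimension, nothing improves on the order $k^{-2}$ of piecewise exponential envelopes. These orders are exact when the supports of the components are pairwise equal or disjoint, and hold up to logarithmic factors otherwise.

The lower bounds are the main difficulty, because every component has its own mean, variance and truncation interval. We obtain them by turning a count of sign changes into a quantitative inequality for the backward heat flow. They concern this family of rejection algorithms only, and do not bound the running time of other samplers.

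Section 2 reviews earlier work and states the results. Sections 3, 4 and 5 treat dimension two, fixed dimension $d\ge3$, and unrestricted dimension. Section 6 lists what remains open. Two appendices prove the auxiliary results.

## 2. Mixture envelopes

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\varphi_t$ for the $N(0,t)$ density. The letters $c,C$ denote positive constants that may change from line to line; they are absolute unless indexed by $d$. The density $p$ is smooth and positive on $[a_1,b_1]$, and log-concave (Prékopa, 1973).

### 2.1. Review of earlier work

The minimax tilting algorithm of Botev (2017) applies in any dimension, and proposes its first coordinate from a single truncated Gaussian. Adaptive rejection sampling (Gilks and Wild, 1992) and vertical weighted strips (Raim et al., 2024) use many components, with disjoint supports. For tangent envelopes, the rate $k^{-2}$ is classical (Rote, 1992; Hörmann et al., 2004).

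Our constructions borrow three familiar ideas:

- bounding the Gaussian tail function by sums of Gaussians (Chiani et al., 2003);
- shortening a mixture by matching moments (Ghosal and van der Vaart, 2001);
- refining geometrically towards a singular point, which gives root-exponential rates (Newman, 1964).

The closest lower bounds we know of are those of Ma et al. (2024). They use moment matrices to bound the error of approximation by untruncated Gaussians with a common variance. We start instead from the heat-equation argument by which Kalai et al. (2010) count the zeros of a combination of Gaussians.

### 2.2. Results

A *component* is an integrable function $e^{Q(x)}I(x\in J)$, where $J$ is an interval and $Q$ is a concave polynomial of degree at most two. It is thus a positive multiple of a truncated Gaussian, exponential or uniform density. A sum of components is *stratified* if any two of its supports $J$ are equal or disjoint; the distinct supports are its *strata*.

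An *envelope* is a sum of components $g$ such that $g\ge p$ almost everywhere. The corresponding rejection algorithm has acceptance rate $1/\int g$, and its expected number of rejections is $\int g-1$. Define
$$
\varepsilon_d(k)=\sup_{\Sigma,B}\ \inf\Big\{\int g-1:\ g\text{ is an envelope with at most }k\text{ components}\Big\}.
$$
Let $\varepsilon_d^*(k)\ge\varepsilon_d(k)$ be the same quantity for stratified envelopes. Both are non-decreasing in $d$, since independent coordinates may be appended.

**Theorem.** *The following hold for all $k$ larger than an absolute constant.*

*(i) In dimension two,*
$$
e^{-Ck}\le\varepsilon_2^*(k)\le e^{-ck},\qquad \varepsilon_2(k)\ge e^{-Ck\log k}.
$$
*If the supports are required to be pairwise disjoint, the worst-case expected number of rejections is at least $ck^{-3}$.*

*(ii) For every $d\ge3$,*
$$
\varepsilon_d^*(k)\ge e^{-C\sqrt k},\qquad \varepsilon_d(k)\ge e^{-C\sqrt k\log k},
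$$
*and $\varepsilon_d^*(k)\le e^{-c_d\sqrt k}$ once $k\ge C_d$.*

*(iii) For every $d$, $\varepsilon_d^*(k)\le Ck^{-2}$. Conversely, $\varepsilon_d^*(k)\ge ck^{-2}$ if $d\ge Ck$, and $\varepsilon_d(k)\ge c(k\log k)^{-2}$ if $d\ge Ck\log k$.*

The lower bounds allow unlimited set-up time. They also apply to rejection of the whole vector, whenever the first marginal of the proposal is a mixture of the stated kind: integrating a joint envelope gives an envelope of $p$. In the three examples used below, all coordinates have the same marginal law, so reordering them does not help.

For an envelope, $\int g-1=\|g-p\|_1$. Our classes of sums are invariant under affine changes of variable and under multiplication by positive constants. To prove a lower bound, it therefore suffices to bound the $L^1$ distance from such sums to a limit of rescaled marginals. Weak convergence to a density is enough, since it implies $L^1$ convergence for log-concave densities (Cule and Samworth, 2010).

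We always bound this distance on a bounded interval. In the lower bounds we may thus perturb each $Q$ and assume that it is strictly concave.

### 2.3. Auxiliary results

The next four lemmas are proved in Appendix A.

**Lemma 1.** *Let $I$ be a bounded interval with centre $x_0$, and let $R\ge1$. Let $f$ be a finite-valued positive mixture, discrete or continuous, of functions $e^Q$. Suppose that each $Q$ is a real quadratic with $|Q(z)-Q(x_0)|\le M$ for all complex $z$ such that $|z-x_0|\le R|I|$. Then, for $m\ge1$ and up to a relative error $4e^{2M}(2R)^{-m}$:*

*(a) $f$ equals a polynomial of degree less than $m$ on $I$;*

*(b) $\int_If$ equals its $m$-point Gauss–Legendre approximation;*

*(c) $f$ equals a positive combination of at most $m$ of the functions $e^Q$ on $I$.*

When $R=1$, one may take $M$ to be $C$ times the largest oscillation of $Q$ on $I$.

**Lemma 2.** *Let $f$ be log-concave and smooth on its support, with $0<f(x'')\le\delta f(x')$ and $\delta\le1/2$. On the half-line that starts at $x''$ and points away from $x'$, $f$ is dominated by the exponential of the tangent to $\log f$ at $x''$. The integral of this exponential over the half-line is at most $2\delta\,|\int_{x'}^{x''}f|$.*

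Let $q(z)$ be $z'\Sigma^{-1}z/2$ minus its minimum over $B$, and let $p^*=\max p$. Put $K_s=\{z\in B:q(z)\le s\}$, and let $S$ be the projection of $K_s$ on the first axis.

**Lemma 3.** *For $s\ge C_d$, the region $\{q\ge s\}$ contributes at most $e^{-s/2}p^*$ to each value $p(x)$, and $|S|\,p^*\le C_ds$. Outside $S$, $p$ is dominated by at most two exponential components, with total mass at most $4e^{-s/2}$.*

**Lemma 4.** *Let $n\ge1$, and let $J$ be a bounded interval with $|J|\ge e^{-n}$. If a quadratic $Q$ satisfies $Q\ge-n$ on $J$ and $\int_Je^Q\le2$, then $|Q(z)|\le Cn$ for all complex $z$ within distance $|J|$ of $J$.*

The key inequality is proved in Appendix B.

**Proposition 5.** *Let $g$ be a sum of at most $k\ge1$ components, and let $N=22k$. Put $\Lambda=1$ if $g$ is stratified, and $\Lambda=\log(2k)$ otherwise. Then*
$$
\int_0^1|g(x)-\Phi(-\sqrt N x)|\,dx\ge e^{-Ck\Lambda},\qquad \int_1^2|g(x)-x|\,dx\ge e^{-Ck\Lambda}.
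$$

## 3. Bi-dimensional case

### 3.1. Proposed algorithm

Let $\rho$ be the correlation and $\nu^2=1-\rho^2$. If $\rho=0$, then $p$ is itself a component. Otherwise, put $z=\rho x/\nu$, $\alpha=a_2/\nu$ and $\beta=b_2/\nu$. On $[a_1,b_1]$,
$$
p(x)\propto\varphi(x)\kappa(z),\qquad \kappa(z)=\int_\alpha^\beta\varphi(t-z)\,dt.
$$
Fix a large $s$. Minimising $q$ over the second coordinate shows that
$$
S=\Big\{x\in[a_1,b_1]:W(x)\le s+\min_{[a_1,b_1]}W\Big\},\qquad W(x)=\tfrac12x^2+\tfrac12\operatorname{dist}(z,[\alpha,\beta])^2 .
$$
Outside $S$ we use the exponentials of Lemma 3. We divide $S$ into at most three strata, measuring lengths on the $z$ scale.

*Central stratum.* Where $\alpha+\sqrt{2s}\le z\le\beta-\sqrt{2s}$, one has $1-e^{-s}\le\kappa\le1$. We use the single component $\varphi(x)$.

*Side strata.* On each of $\{z<\alpha\}$ and $\{z>\beta\}$, one has $d^2W/dz^2\ge1$. Each of these sets therefore meets $S$ in an interval of length at most $\sqrt{8s}$. So the rest of $S$ consists of at most two intervals, each of length at most $3\sqrt{2s}<6\sqrt s$. (If $\beta-\alpha<2\sqrt{2s}$, split at $(\alpha+\beta)/2$.)

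Consider one of these intervals, with centre $z_0$. Let $t^*$ be the point of $[\alpha,\beta]$ nearest to $z_0$, and set
$$
J=\{t\in[\alpha,\beta]:(t-z_0)^2\le(t^*-z_0)^2+49s\}.
$$
On $J$ we have $|t-t^*|\le7\sqrt s$. For $t\in J$ and $|z-z_0|\le3\sqrt s$, the quantity
$$
(t-z)^2-(t^*-z)^2=(t-z_0)^2-(t^*-z_0)^2-2(z-z_0)(t-t^*)
$$
lies in $[-42s,91s]$. At an endpoint of $J$ interior to $[\alpha,\beta]$, it is at least $7s$.

By Lemma 2, restricting the integral $\kappa(z)$ to $J$ causes a relative error of at most $2e^{-3s}$. Now apply Lemma 1(b) in the variable $t$, with $m=\lceil Cs\rceil$. The Gauss–Legendre nodes $t_j$ and positive weights $\omega_j$ of $J$ give
$$
G(z)=\sum_{j=1}^m\omega_j\varphi(t_j-z),\qquad |G(z)/\kappa(z)-1|\le e^{-s}
$$
throughout the stratum. We use $\varphi(x)G(z)/(1-e^{-s})$, whose $j$th term is proportional to the $N(\rho\nu t_j,\nu^2)$ density.

After division by the normalising constant of $\varphi\kappa$, we obtain an envelope with at most five strata and $2m+3$ components. It satisfies
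$$
\int g-1\le3e^{-s}+4e^{-s/2}.
$$
Taking $s=ck$ proves the upper bound in (i).

### 3.2. Computational cost

The only table is the Gauss–Legendre rule on $[0,1]$, which is mapped affinely onto $J$. The endpoints of $S$ and $J$ solve quadratic equations, and the normalising constant is never needed. The set-up thus takes $O(k)$ arithmetic operations and evaluations of elementary functions or $\Phi$.

Each trial selects a component, draws $x$ from it, and accepts if $U\le p(x)/g(x)$, with $U$ uniform on $[0,1]$. On $S$ this ratio is at least $1-2e^{-s}$, so it has to be evaluated only with probability $e^{-ck}$. On acceptance, $X_2$ is drawn from $N(\rho x,\nu^2)$ truncated to $[a_2,b_2]$. Both truncated Gaussian draws may use Chopin's univariate algorithm.

### 3.3. Lower bounds

Take $B=[0,\infty)^2$ and let $\rho\to-1$. The density of $X_1/\nu$ is proportional to $\varphi(\nu x)\Phi(\rho x)$ on $x\ge0$, and converges to $\sqrt{2\pi}\,\Phi(-x)$. After rescaling by $\sqrt N$, the first inequality of Proposition 5 gives both exponential lower bounds in (i).

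Now suppose that the supports are pairwise disjoint. The function $\log\Phi(-x)$ is not quadratic, so its third derivative is bounded away from zero on some fixed interval $U\subset[0,1]$. The supports cut $U$ into at most $2k+1$ intervals, on each of which $g$ is $0$ or a single $e^Q$.

On such an interval, of length $\ell$, the third differences of $Q(x)-\log\Phi(-x)$ with step $\ell/4$ have modulus at least $c\ell^3$. Hence $|g(x)-\Phi(-x)|\ge c\ell^3$ on at least a quarter of the interval. This is also true when $g=0$. The total error is at least $c\sum\ell^4\ge ck^{-3}$, by convexity. This completes the proof of (i).

## 4. Three or more dimensions

### 4.1. Construction of an envelope

Take a simplex of maximal volume in $K_s$, and let $\Pi$ be the set of points whose barycentric coordinates all lie in $[-1,1]$. Maximality gives $K_s\subset\Pi$. On the simplex, $0\le q\le s$. By affine invariance and the equivalence of norms on quadratics, $|q|\le C_ds$ on $\Pi$.

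The polytope $P=\Pi\cap B$ has at most $4d+2$ facets. Let $p_P$ be its contribution to $p$. By Lemma 3,
$$
0\le p-p_P\le e^{-s/2}p^*.
$$

Cut $P$ by the hyperplanes $\{z_1=\text{const}\}$ through its vertices, and triangulate each piece without adding vertices. This gives at most $C_d$ simplices. Consider one slab, and rescale its first coordinate to $\xi\in[0,1]$.

Each simplex in the slab is the convex hull of an $i$-dimensional face in $\{\xi=0\}$ and a $j$-dimensional face in $\{\xi=1\}$, with $i+j=d-1$. Its slice at $\xi$ is parametrised by $(1-\xi)y+\xi y'$, with $y,y'$ in these faces. The Jacobian is proportional to $(1-\xi)^i\xi^j$. Therefore
$$
p_P(\xi)=\sum_{i+j=d-1}(1-\xi)^i\xi^jf_{ij}(\xi).\tag{4.1}
$$
Each non-zero $f_{ij}$ is a positive mixture of functions $e^{Q}$, where $Q(\xi)=-q((1-\xi)y+\xi y')$ is concave and $|Q|\le C_ds$ on $[0,1]$.

As strata, take the intervals $[2^{-l-1},2^{-l}]$ for $1\le l<L$, the interval $[0,2^{-L}]$, and their reflections about $1/2$.

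*Dyadic strata.* Here each of $\xi$ and $1-\xi$ is a constant multiple of an affine function $\ell(\xi)$ with values in $[1,2]$. For such a function,
$$
\ell(\xi)=\int_0^3t\,\varphi_{1/(2s)}(t-\ell(\xi))\,dt+O(e^{-s}).
$$
Substitute this for every linear factor in (4.1). Up to a relative error $C_de^{-s}$, $p_P$ becomes a positive mixture of functions $e^Q$, with $Q$ a concave quadratic whose oscillation on the stratum is at most $C_ds$. Lemma 1(c) reduces this mixture to $C_ds$ terms, with a further relative error $e^{-s}$.

*End strata.* By (4.1), $|dp_P/d\xi|\le e^{C_ds}p_P(1/2)\le e^{C_ds}p^*$. For a suitable $L=\lceil C_ds\rceil$, $p_P$ is therefore within $e^{-s}p^*$ of a constant on each end stratum.

We have now approximated $p$ to within $C_de^{-s/2}p^*$ on every stratum. Add this constant as one more component per stratum, restrict all the strata to $S$, and attach the two tails of Lemma 3. The result is a stratified envelope with at most $C_ds^2$ components. By Lemma 3, $\int g-1\le C_dse^{-s/2}$. Taking $s=c_d\sqrt k$ gives the upper bound in (ii).

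### 4.2. Lower bound

Consider the truncated Gaussian density on $[0,\infty)^3$ proportional to
$$
\exp\{-\delta|z|^2/2-(z_1+z_2+z_3-1)^2/(2\delta)\}.
$$
As $\delta\to0$, it tends to the uniform law on a triangle, and the density of $1-X_1$ tends to $2x$ on $[0,1]$. This limit has the same shape at every scale near zero. We show that each scale needs its own components.

Let $g$ have at most $k$ components, and suppose that
$$
\int_0^1|g(x)-x|\,dx\le e^{-n},\qquad n\text{ large},\quad n^2\ge k.\tag{4.2}
$$
Then $\int_0^1g\le1$. For each component $h$, let $J_h=\{x\in[0,1]:h(x)\ge e^{-n}\}$, which is an interval. Put $U_i=(2^{-i},2^{1-i}]$ for $1\le i\le n/4$, and fix an integer $A\ge1$. On $U_i$, call $h$

- *negligible* if $U_i\cap J_h=\emptyset$;
- *flat* if $U_i\subset J_h$ and $2^A|U_i|\le|J_h|$;
- *active* otherwise.

A component is active on at most $A+2$ of the $U_i$. Indeed, $J_h$ partly covers at most two of them, and at most $A$ have their length in $(2^{-A}|J_h|,|J_h|]$. Hence some $U_i$ has at most $5(A+2)k/n$ active components.

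On this $U_i$, discard the negligible components. By Lemma 4, the flat ones satisfy the hypothesis of Lemma 1 with $R=2^A$ and $M=Cn$. Their sum may thus be replaced by a positive combination of at most $\lceil Cn/A\rceil$ of them, with relative error $e^{-n}$.

The resulting sum $\tilde g$ is stratified if $g$ is. Its number of components is at most $k$, and also at most $C(Ak/n+n/A+1)$. Moreover, $\int_{U_i}|\tilde g(x)-x|\,dx\le(k+2)e^{-n}$. Rescaling gives
$$
\int_1^2|2^i\tilde g(2^{-i}x)-x|\,dx\le4^{n/4}(n^2+2)e^{-n}\le e^{-n/2}.
$$
With $\Lambda$ defined from $g$ as in Proposition 5, that proposition yields
$$
n\le C_1\Lambda\,(Ak/n+n/A+1),
$$
where $C_1$ is absolute. Choose $A=\lceil4C_1\Lambda\rceil$. Since $\Lambda=O(\log n)$, the last two terms contribute at most $n/2$. It follows that $n\le C\Lambda\sqrt k$.

Thus (4.2) fails when $n$ is a sufficiently large multiple of $\Lambda\sqrt k$. This proves the lower bounds in (ii).

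## 5. Unrestricted dimension

### 5.1. Tangent envelopes

We give a uniform version of the classical bound. Let $h$ be smooth, concave and non-increasing on $[0,1]$, with $h(0)-h(1)\le1$. The function $x-h(x)+\arctan|h'(x)|$ increases by less than $4$. Cut $[0,1]$ into $4m$ cells, on each of which it increases by at most $1/m$.

On a cell, the graph of $h$ lies in the triangle formed by its chord and its two end tangents. The chord length and the turning angle are at most $1/m$, so this triangle has area at most $m^{-3}/2$. The tangents therefore define a majorant $\bar h\le h(0)$, with at most $8m$ linear pieces, such that
$$
\int(e^{\bar h}-e^h)\le2m^{-2}e^{h(0)}\le2e\,m^{-2}\int e^h.
$$

On each side of the mode of $p$, consider the interval where $e^{-j-1}\le p/p^*\le e^{-j}$. By Lemma 2, its mass is at most $2e^{-j}$. For $0\le j<\lceil2\log m\rceil$, rescale this interval and apply the construction to $\log p$, with $\lceil me^{-j/3}\rceil$ in place of $m$. Treat the remaining tails by Lemma 2.

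This uses $O(m)$ components with disjoint supports, and gives $\int g-1\le Cm^{-2}\sum_je^{-j/3}$. The upper bound in (iii) follows.

### 5.2. Lower bounds

Let $u_1,\dots,u_d$ be equally spaced unit vectors in the plane. Set $X_i=u_i'Y+\delta Z_i$, where $Y\sim N_2(0,\delta^{-1}I_2)$ and $Z\sim N_d(0,I_d)$ are independent. Truncate to $X_i\ge-1$ for all $i$.

As $\delta\to0$, the conditional law of $Y$ tends to the uniform law on a regular $d$-gon. The limiting density $f$ of $X_1$ is piecewise linear. For large $d$, its knots in $[-1/2,1/2]$ have spacings of order $1/d$, and its slope falls by an amount of order $1/d$ at each of them.

Surround these knots $\xi$ by disjoint windows $[\xi-3w,\xi+3w]$, with $w=c/d$. The forward third difference of $(x-\xi)_+$ with step $w$ is at least $w/2$ for $x-\xi\in[-5w/2,-2w]$. It is at most $-w/2$ for $x-\xi\in[-w,-w/2]$.

Suppose that $\psi$ is smooth on a window and that $\psi'''$ does not change sign there. Then the third differences of $\psi$ do not change sign either. Integrating those of $\psi-f$ over one of the two ranges above gives
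$$
\int_{\text{window}}|\psi-f|\ge cd^{-3}.\tag{5.1}
$$

*Stratified sums.* The third derivative of a sum of $r$ Gaussians is a pointwise limit of linear combinations of $4r$ Gaussians. By Lemma 6 in Appendix B, it has at most $8r$ sign changes. So at most $10k$ windows contain an endpoint of a stratum or a sign change of $g'''$. Take $d=\lceil Ck\rceil$ with $C$ large, and sum (5.1) over the other windows. This gives $\|g-f\|_1\ge cd^{-2}$.

*General sums.* Take $d=\lceil C_2k\log k\rceil$ and $n=6\log d$. We may assume $\int g\le2$. Divide $[-1/2,1/2)$ into $4k$ equal cells. Each interval $\{h\ge e^{-n}\}$, for $h$ a component, partly covers at most two cells. Hence at least $2k$ cells are contained in, or disjoint from, each of these intervals.

On such a cell, Lemmas 4 and 1(a) put $g$ within $L^1$ distance $(k+2)e^{-n}$ of a polynomial $\psi$ of degree at most $Cn$. The cell contains of the order of $d/k$ windows. If $C_2$ is large, $\psi'''$ changes sign in at most half of them. Summing (5.1) gives
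$$
\|g-f\|_1\ge cd^{-2}-4k(k+2)d^{-6}\ge c'd^{-2}.
$$
Together with monotonicity in $d$, this completes the proof of the theorem.

## 6. Conclusion

To guarantee a rejection rate $\eta$ for all parameters, stratified mixtures need of the order of $\log(1/\eta)$ components in dimension two. They need $\log^2(1/\eta)$ in any larger fixed dimension, and $\eta^{-1/2}$ in unrestricted dimension. The step from two to three dimensions thus has a cost even when the mixture weights can be computed for free.

We do not know whether arbitrary supports can really save the logarithmic factors in the theorem. The constants have not been optimised, and we make no claim about execution times. For $d\ge3$, the construction of Section 4.1 is an existence result, and its acceptance test involves a Gaussian integral of dimension $d-1$.

## Appendix A: Approximation lemmas

**Proof of Lemma 1.** By Cauchy's estimates, $f$ differs on $I$ from its Taylor polynomial of degree $m-1$ at $x_0$ by at most $2e^M(2R)^{-m}f(x_0)$. Also $f\ge e^{-M}f(x_0)$ on $I$. This gives (a). It gives (b) as well, since the quadrature rule has positive weights and is exact for that polynomial.

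For (c) we use the theorem of Richter (1957): the integrals of $m$ integrable functions against a positive measure are reproduced by a positive measure with at most $m$ atoms. Apply it to the first $m$ Taylor coefficients of $e^Q$. The new mixture has the same Taylor polynomial as $f$, and obeys the same remainder bound. ∎

**Proof of Lemma 2.** Suppose that $x'<x''$, and let $-\lambda<0$ be the slope of the chord of $\log f$ between these points. The tangent at $x''$ has slope at most $-\lambda$, so its exponential has mass at most $f(x'')/\lambda$ beyond $x''$. Comparison with the chord gives $\int_{x'}^{x''}f\ge\{f(x')-f(x'')\}/\lambda$. The ratio of the two is at most $\delta/(1-\delta)$. ∎

**Proof of Lemma 3.** Let $Z=\int_Be^{-q}$, and let $V$ be the largest volume of a slice $K_1\cap\{z_1=x\}$. By convexity, for $\tau\ge1$ the set $K_\tau$ lies in the dilation of $K_1$ by the factor $\tau$ about the minimiser of $q$. Its slices therefore have volume at most $\tau^{d-1}V$.

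Writing $e^{-q}=\int_q^\infty e^{-\tau}d\tau$ gives $V/e\le Zp^*\le C_dV$. It also bounds the contribution of $\{q\ge s\}$ to $p(x)$ by
$$
\frac VZ\int_s^\infty\tau^{d-1}e^{-\tau}d\tau\le e^{-s/2}p^*\qquad(s\ge C_d).
$$
The projection of $K_1$ has length at least $|S|/s$. Hence $eZ\ge\operatorname{vol}(K_1)\ge V|S|/(ds)$, which proves $|S|p^*\le C_ds$.

Finally, $q\ge s$ on every slice outside $S$, and on the slice at any endpoint of $S$ interior to $[a_1,b_1]$. At all these points $p\le e^{-s/2}p^*$. So the mode lies in $S$, and Lemma 2 applies on each side. ∎

**A Remez-type inequality.** For a polynomial $P$ of degree less than $D$, let $\|P\|$ be the sum of the moduli of its coefficients. If $F\subset[0,8]$ has measure at least $a>0$, then
$$
\|P\|\le(50/a)^{D-1}\sup_F|P|.\tag{A.1}
$$
To see this, choose $D$ points in the closure of $F$ with $|\xi_i-\xi_j|\ge|i-j|a/D$. Lagrange interpolation bounds $\|P\|$ by $\sup_F|P|$ times
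$$
\sum_{i=0}^{D-1}\frac{(9D/a)^{D-1}}{i!\,(D-1-i)!}=\frac{(18D/a)^{D-1}}{(D-1)!}\le(18e/a)^{D-1}.
$$

**Proof of Lemma 4.** By Markov's inequality, $e^Q\le4e^n$ on at least half of $J$. There $|Q|\le Cn$. Rescale $J$ to $[0,1]$ and apply (A.1) with $D=3$. ∎

## Appendix B: Lower bounds for sums of Gaussians

In this appendix, functions are piecewise continuous with at most polynomial growth. We write $\operatorname{sc}(v)$ for the number of sign changes of $v$, ignoring zeros. An upper bound on this number is preserved under pointwise limits. We use the variation-diminishing property $\operatorname{sc}(v*\varphi_t)\le\operatorname{sc}(v)$ (Karlin, 1968).

### B1. Counting sign changes

Consider functions of the form
$$
u=v*\varphi_t+\sum_{j=1}^rc_j\varphi_{t_j}(\cdot-\mu_j),\qquad 0<t_j\le t,\quad c_j\in\mathbb R.\tag{B.1}
$$
The next lemma follows the argument of Kalai et al. (2010).

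**Lemma 6.** *One has $\operatorname{sc}(u)\le\operatorname{sc}(v)+2r$.*

*Proof.* First suppose that all $t_j=t$, and merge equal centres. Overwrite $v$ by the constant $c_j/(2\delta)$ on each $[\mu_j-\delta,\mu_j+\delta]$. This adds at most $2r$ sign changes. Convolve with $\varphi_t$ and let $\delta\to0$.

In general, let $t'=\min_jt_j<t$, and set
$$
v'=v*\varphi_{t-t'}+\sum_{t_j>t'}c_j\varphi_{t_j-t'}(\cdot-\mu_j).
$$
Then $u$ is $v'*\varphi_{t'}$ plus the terms with $t_j=t'$. Apply the first case to $u$, and induction on the number of distinct variances to $v'$. ∎

### B2. Propagating smallness backwards

We now show that if $u$ is small, then $v$ is small at most nearby points, whatever the Gaussians added in (B.1).

**Lemma 7.** *In (B.1), let $t=1/N$. Let $D$ be an integer with $2\{\operatorname{sc}(v)+2r+2\}\le D\le N$. Let $I\subset[-2,2]$ be an interval of length $\theta D/N$, with $0<\theta\le1$. If $|u|\le\eta$ on at least half of $I$, then*
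$$
|v|\le e^{20N}\theta^{-D}\eta
$$
*on $[-2,2]$, outside a set of measure at most $1/4$.*

*Proof.* Consider the grids $x_i=x_0+i\theta/N$, $0\le i<D$, contained in $I$. Averaging over $x_0$ gives a grid with a set $E$ of at least $D/2$ indices at which $|u(x_i)|\le\eta$.

Choose $\sigma:\mathbb R\to\{-1,1\}$ with at most $\operatorname{sc}(v)$ sign changes and with $\sigma v\ge0$. In (B.1), keep the $t_j$ and $\mu_j$ fixed, let the $c_j$ vary freely, and replace $v$ by any $\tilde v$ with $\sigma\tilde v\ge0$. The resulting functions $\tilde u$ form a convex cone.

By Lemma 6, each $\tilde u$ has at most $|E|-2$ sign changes. So the convex cone of vectors $(\tilde u(x_i))_{i\in E}$ contains no strictly alternating vector. It is not the whole space, and therefore lies in a half-space. Thus there are numbers $\lambda_i$, $i\in E$, with $\sum|\lambda_i|=1$ and $\sum\lambda_i\tilde u(x_i)\ge0$ for every $\tilde u$.

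Since the $c_j$ are free, this functional vanishes on each added Gaussian. Since $\tilde v$ is free apart from its sign, the function $T(y)=\sum\lambda_i\varphi_t(x_i-y)$ satisfies $\sigma T\ge0$ almost everywhere. Consequently
$$
\int|v|\,|T|=\sum_{i\in E}\lambda_iu(x_i)\le\eta.\tag{B.2}
$$

It remains to bound $|T|$ from below. We have $T(y)=\varphi_t(y-x_0)P(e^{\theta y})$, where
$$
P(\xi)=\sum_{i\in E}\lambda_i\exp\{-i\theta x_0-i^2\theta^2/(2N)\}\,\xi^i.
$$
Here $\|P\|\ge e^{-5N/2}$, and $\varphi_t(y-x_0)\ge e^{-17N/2}$ for $y\in[-2,2]$. The map $y\mapsto e^{\theta y}$ sends a subset of $[-2,2]$ of measure $1/8$ to a subset of $[0,8]$ of measure at least $\theta/60$. By (A.1),
$$
|T|\ge e^{-11N}(\theta/3000)^D
$$
on $[-2,2]$, outside a set of measure at most $1/8$. By (B.2), $|vT|\le8\eta$ outside another such set. The claim follows, because $8e^{11N}3000^D\le e^{20N}$. ∎

### B3. Untruncated Gaussians

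**Lemma 8.** *Let $(f,U)$ be either $(x,[1,2])$ or $(\Phi(-\sqrt Nx),[0,1])$. Let $g$ be a positive combination of $r\ge0$ Gaussian densities, and let $D,N$ be integers with $4r+6\le D\le N$. If $I\subset U$ is an interval of length $\theta D/N$, with $0<\theta\le1$, then*
$$
\int_I|g-f|\ge|I|\,\theta^De^{-41N}.
$$

*Proof.* It suffices to rule out that $|g-f|\le\theta^De^{-40N}/2$ on half of $I$. Suppose that this holds, and put $t=1/N$.

Write $f=f_0*\varphi_t$, where $f_0(y)=y$ in the first case and $f_0(y)=I(y<0)$ in the second. The terms of $g$ with variance greater than $t$ add up to $G*\varphi_t$, where $G\ge0$ is a positive combination of $r'\le r$ Gaussians.

Affine functions are unchanged by Gaussian convolution. Lemma 6 therefore gives $\operatorname{sc}(G-y)\le2r'+1$ and $\operatorname{sc}(G-1)\le2r'$. In both cases $\operatorname{sc}(G-f_0)\le2r'+1$. Lemma 7, with $v=G-f_0$, yields
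$$
|G-f_0|\le e^{-20N}/2\quad\text{on }[-2,2],\text{ outside a set of measure }1/4.\tag{B.3}
$$
In the first case this is impossible, since $G(y)-y\ge1$ on $[-2,-1]$.

In the second case, (B.3) makes $G$ close to $1$ on most of $[-2,-1]$, and close to $0$ on most of $[1,2]$. Write the terms of $G$ with variance greater than $t$ as $H*\varphi_t$, with $H\ge0$. Apply Lemma 7 again, to $u=G-1$ and $v=H-1$, on the interval $[-2,-1]$, with $D=N$ and $\theta=1$.

It shows that $H\ge1/2$ on at least three quarters of $[1,2]$. Hence, throughout $[1,2]$,
$$
G\ge H*\varphi_t\ge\tfrac38\varphi_t(1)>e^{-20N},
$$
which contradicts (B.3). ∎

### B4. Proof of Proposition 5

Let $(f,U)$ be as in Lemma 8, with $N=22k$. The endpoints of the supports cut $U$ into at most $2k+1$ intervals $I_i$. On $I_i$, $g$ coincides with a positive combination of $r_i\le k$ untruncated Gaussians.

For general $g$, some $I_i$ contains an interval of length $1/(3k)$. Lemma 8, with $D=N$ and $\theta=1/(3k)$, gives the bound $e^{-Ck\log(2k)}$.

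If $g$ is stratified, then $\sum r_i\le k$, so $\sum(4r_i+6)\le N$. Since $\sum|I_i|=1$, some $I_i$ has length at least $(4r_i+6)/N$. Lemma 8, with $D=4r_i+6$ and $\theta=1$, gives the bound $e^{-41N}/N\ge e^{-Ck}$. ∎
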